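\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\R{\mathbb R}
\newcommand\NP{\mathrm{NP}_\R}
\newcommand\coNP{\text{\rm co-NP}_\R}
\newcommand\VP{\mathrm{VP}}
\DeclareMathOperator\tint{int}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\im{Im}
\DeclareMathOperator\diag{diag}
\numberwithin{equation}{section}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Prop}[equation]{Proposition}
\newtheorem{Lem}[equation]{Lemma}
\newtheorem{Cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[equation]{Definition}
\newtheorem{Rem}[equation]{Remark}
\newtheorem{Exm}[equation]{Example}

\title[Infeasibility certificates and leading coefficients]{Hyperbolic programming: infeasibility certificates and leading coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ramana proved that infeasibility of a semidefinite program has a certificate that a real number machine can check in polynomial time. We determine what is needed to extend this theorem to hyperbolic programs whose polynomial is given by an arithmetic circuit. The extension holds if and only if the lexicographic leading coefficient of an arbitrary circuit of polynomial degree can be certified in polynomial time. In particular, it holds if Valiant's class $\VP$ is closed under limits. Without any hypothesis, we obtain short certificates for every factor of a small definite determinant.
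\end{abstract}

\maketitle

\section{Introduction}

A feasible point is a short proof that a convex program is feasible. Short proofs of infeasibility are harder to come by, and providing them is the task of duality theory. For linear programs they are given by Farkas' lemma. For semidefinite programs they were found by Ramana \cite{Ra}: the size of his certificates is polynomial in the dimensions and independent of the numerical data. Semidefinite feasibility therefore belongs to $\NP\cap\coNP$ in the Blum--Shub--Smale model.

Naldi and Sinn \cite{NS} reproved this by homogenization and facial reduction. They point out that their method is available for other families of \emph{nice} cones, provided that membership in the cones and in their duals can be tested efficiently. The natural next case is \emph{hyperbolic programming}. Hyperbolicity cones are nice \cite{LRS}, membership is easy to test, and interior point methods apply to them \cite{Gu}. Solvers accept the defining polynomial as an arithmetic circuit \cite{KT}, since even the determinant has too many monomials to list. No efficient exact description of the dual cones is known in this encoding. Nor can one pass to a semidefinite lift, which need not exist according to the recent preprint \cite{OAI}.

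We show that the missing ingredient is a statement of algebraic complexity in which convexity plays no role. Suppose that a circuit computes a polynomial $f(t_1,\ldots,t_k)$ with lexicographic leading monomial $t^\alpha$. Its coefficient is the limit of $f(t)/t^\alpha$ for $t_1\gg\cdots\gg t_k\gg1$, so it is easy to approximate. Extracting it exactly, one variable at a time, takes exponentially many operations. We prove that \emph{Ramana's theorem extends to hyperbolic programming if and only if this coefficient has short exact certificates.}

\subsection{Main results}
Section~\ref{sec:cones} fixes the model and identifies iterated tangent cones of a hyperbolicity cone with leading coefficients.

In Section~\ref{sec:certs}, we give a facial reduction that avoids the dual cone (Theorem~\ref{thm:step}). Each step reads off a positive semidefinite quadratic form from an iterated tangent cone and restricts the program to its kernel. The resulting certificates are polynomial in the circuit size of these tangent cones (Theorem~\ref{thm:verifier}). This gives Ramana's theorem for all factors of definite determinants of polynomial size, with no condition on the cofactor (Corollary~\ref{cor:factors}).

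Section~\ref{sec:converse} contains the converse. From an arbitrary circuit we build a hyperbolic program whose feasibility is decided by the sign of the leading coefficient (Theorem~\ref{thm:gadget}). The equivalence stated above is our main result, Theorem~\ref{thm:main}. It also shows that weak infeasibility is not the source of the difficulty: certificates for strongly infeasible programs with a single linear equation would already give certificates for all programs. Finally, the equivalent statements follow from $\overline{\VP}=\VP$ (Corollary~\ref{cor:border}). We do not decide whether they are true.

\subsection{Previous work}
Facial reduction is due to Borwein and Wolkowicz \cite{BW}. The certificates of Liu and Pataki \cite{LP} and of Naldi and Sinn \cite{NS} apply to general cones, but they are expressed through the duals of the cone and of its faces. Hu \cite{Hu} gives an exact dual of polynomial size for second-order cone programs. For hyperbolicity cones, Saunderson \cite{Sa} parametrizes the dual cone up to closure, and Naldi and Plaumann \cite{NP} give exact symbolic algorithms. Our starting point is the explanation of long facial reduction sequences by tangent cones in \cite[Section~4.2]{NS}. The localizations that describe these cones come from \cite{ABG}.

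The closure $\overline{\VP}$ is studied in \cite{Bu}. Lexicographic leading coefficients are a special case of the Newton degenerations of Grochow, Mulmuley and Qiao \cite{GMQ}. Bürgisser and Cucker \cite{BC} study how infinitesimal limits affect real complexity classes.

The construction in Section~\ref{sec:converse} combines two classical devices: the argument count behind the Hermite--Biehler theorem, and Khachiyan's chain of inequalities $\tau_j\ge\tau_{j+1}^2$ (see \cite{PT}). Small perturbations of hyperbolic forms have been used to encode other data in \cite{RRSW} and \cite{CW}.

\section{Tangent cones of the general hyperbolic program}\label{sec:cones}

\subsection{Hyperbolicity cones}
A form $p$ of degree $d$ on $V=\R^n$ is \emph{hyperbolic} with respect to $e$ if $p(e)>0$ and, for every $x\in V$,
\[
p(x+ue)=p(e)\prod_{i=1}^d(u+\lambda_i(x))
\]
with real \emph{eigenvalues} $\lambda_1(x)\le\cdots\le\lambda_d(x)$. The \emph{multiplicity} of $x$ is the number of its zero eigenvalues. The \emph{hyperbolicity cone} $K(p)$ consists of the points without negative eigenvalues. We rely on two known facts.

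\begin{Thm}\label{thm:known}
Let $p$ be hyperbolic with respect to $e$.
\begin{enumerate}
\item {\rm(Gårding \cite{Ga})} $K(p)$ is a closed convex cone, whose interior consists of the points with only positive eigenvalues. The form $p$ is hyperbolic with respect to each interior point, with the same cone.
\item {\rm(Helton--Vinnikov \cite{HV}, Lewis--Parrilo--Ramana \cite{LPR})} For all $x,v\in V$ there are real symmetric $d\times d$ matrices $A,B$ with
\[
p(tx+sv+ue)=p(e)\det(tA+sB+uI).
\]
\end{enumerate}
\end{Thm}

By (2) and Weyl's inequalities,
\begin{equation}\label{eq:mono}
\lambda_i(x+v)\ge\lambda_i(x)\qquad\text{for all }x\in V,\ v\in K(p).
\end{equation}
The lineality space $K(p)\cap-K(p)$ consists of the points with only zero eigenvalues. Again by (2), $p$ is invariant under translation by such points.

If $z\in\tint K(p)$ and $\mu_i(v)$ are the eigenvalues of $v$ with respect to $z$, then
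\begin{equation}\label{eq:mu}
p(z+sv)=p(z)\prod_i(1+s\mu_i(v)).
\end{equation}
Hence $\sum_i\mu_i(v)=D_vp(z)/p(z)$, and $\sum_i\mu_i(v)^2$ is a quadratic form in $v$.

A point $x$ lies in $K(p)$ exactly when $u\mapsto p(x+ue)$ has nonnegative coefficients. So $d+1$ values of $p$ decide membership and give the multiplicity.

\subsection{The two decision problems}
We use the Blum--Shub--Smale model \cite{BCSS}. Circuits have no divisions and may contain real constants. Degree bounds are written in unary.

A \emph{hyperbolic program} consists of a circuit for $p$, its degree $d$, the vector $e$ and an affine space $L\subset V$. The \emph{hyperbolic feasibility problem} asks whether $K(p)\cap L\neq\emptyset$. As in \cite{NS}, the program is \emph{strongly feasible} if $L$ meets $\tint K(p)$, and \emph{strongly infeasible} if $L$ has positive distance from $K(p)$.

Order monomials lexicographically, with $t_1>\cdots>t_k$. We say that $f\in\R[t_1,\ldots,t_k]$ is \emph{bounded by} $t^\alpha$ if no larger monomial occurs in $f$.

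\begin{Def}
An instance of the \emph{leading coefficient problem} consists of integers $k,D\ge1$, an exponent $\alpha\in\mathbb N^k$ with $|\alpha|\le D$, and a circuit for a polynomial $f$ of degree at most $D$ that is bounded by $t^\alpha$. The question is whether the coefficient of $t^\alpha$ in $f$ is zero.
\end{Def}

Replacing $f$ by $f-\gamma t^\alpha$ tests any other value $\gamma$. Both problems come with a promise: a verifier has to be correct only when the degree bound holds and $p$ is hyperbolic, respectively $f$ is bounded by $t^\alpha$.

\subsection{Localization}

\begin{Lem}\label{lem:loc}
Let $x\in K(p)$ have multiplicity $m$. Then
\[
p(tx+z)=t^{d-m}p_x(z)+\text{lower powers of }t,
\]
where $p_x$ has degree $m$ and is hyperbolic with respect to $e$. Moreover $K(p)\subset K(p_x)$, and $z\in\tint K(p_x)$ if and only if $tx+z\in\tint K(p)$ for large $t$.
\end{Lem}

\begin{proof}
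Apply Theorem~\ref{thm:known}(2) to $x$ and $z$. We may assume that $A=\diag(A_1,0)$ with $A_1\succ0$ of size $d-m$. Let $B'$ be the lower right $m\times m$ block of $B$. The determinant has degree $d-m$ in $t$, and
\[
p_x(z+ue)=p(e)\det(A_1)\det(B'+uI).
\]
Finally, $B\succeq0$ implies $B'\succeq0$, and $B'\succ0$ holds exactly when $tA+B\succ0$ for large $t$.
\end{proof}

The form $p_x$ is the \emph{localization} of $p$ at $x$, and $K(p_x)$ is the tangent cone of $K(p)$ at $x$.

\begin{Def}
A \emph{chain} for $p$ is a sequence $x_1,\ldots,x_k$ with $x_i\in K(p_{i-1})$, where $p_0=p$ and $p_i=(p_{i-1})_{x_i}$. We call the $p_i$ \emph{iterated localizations} of $p$.
\end{Def}

Put $\alpha_i=\deg p_{i-1}-\deg p_i$. Applying Lemma~\ref{lem:loc} to $t_1,\ldots,t_k$ in turn gives
\begin{equation}\label{eq:lex}
p(t_1x_1+\cdots+t_kx_k+z)=p_k(z)\,t^\alpha+\text{smaller monomials in }t.
\end{equation}
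Thus every value of an iterated localization is a leading coefficient.

\section{Infeasibility certificates}\label{sec:certs}

\subsection{Facial reduction by quadratic forms}
Let $W\subset V$ be a linear subspace. If $K(p)\cap W$ does not span $W$, we want to certify a smaller subspace that contains it.

\begin{Def}\label{def:step}
A \emph{reduction step} for $W$ consists of a chain in $W$ of length $k\le d$ and one of the following, where $r=p_k$ and $T=K(r)$.
\begin{itemize}
\item[(a)] A point $z\in\tint T$ with $D_vr(z)=0$ for all $v\in W$. In this case put $q(v)=\sum_i\mu_i(v)^2$, with the eigenvalues of \eqref{eq:mu} for $r$.
\item[(b)] A point $x\in T\cap W$ and a basis $w_1,\ldots,w_m$ of $W$, contained in $K(r_x)$, whose sum $w$ has multiplicity $j\ge1$ for $r_x$. In this case let $\delta=\deg r-\deg r_x$, and put
\[
r(tx+v+ue)=\sum_{a,b}c_{a,b}(v)\,t^au^b,\qquad q(v)=-\frac{c_{\delta-1,j-1}(v)}{c_{\delta,j}(v)}.
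\]
\end{itemize}
In both cases $v$ ranges over $W$. Coefficients with a negative index are zero.
\end{Def}

\begin{Thm}\label{thm:step}
For every reduction step, $q$ is a positive semidefinite quadratic form on $W$ that vanishes on $K(p)\cap W$. If $K(p)\cap W$ does not span $W$, then there is a reduction step with $q\ne0$.
\end{Thm}

Most of the work concerns steps of type (b), where $q$ is at first only a rational function.

\begin{Lem}\label{lem:typeb}
For a step of type {\rm(b)}, $q$ is a positive semidefinite quadratic form that vanishes on $T\cap W$. If $q=0$, then $T\cap W$ spans $W$.
\end{Lem}

\begin{proof}
Let $\Omega\subset W$ be the open cone of positive combinations of the $w_i$. For $v,v'\in\Omega$ we have $sv-v'\in K(r_x)$ for large $s$. By \eqref{eq:mono}, all points of $\Omega$ therefore have the same multiplicity $j$ for $r_x$. Since $r_x(v+ue)=\sum_bc_{\delta,b}(v)u^b$, the forms $c_{\delta,b}$ with $b<j$ vanish on $W$, and $g=c_{\delta,j}$ has no zero in $\Omega$.

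In particular $e\notin W$, and on $W\oplus\R e$ we can write $r_x(v+ue)=u^j\tilde r(v+ue)$. The form $\tilde r$ is hyperbolic, and $w$ has only positive eigenvalues for it. By Theorem~\ref{thm:known}(1), $g=\tilde r|_W$ is hyperbolic with respect to $w$.

Now let $v\in W$ with $g(v)\ne0$, and apply Theorem~\ref{thm:known}(2) to $r$, $x$ and $v$. In a suitable orthonormal basis,
\[
A=\begin{pmatrix}A_1&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad
B=\begin{pmatrix}*&*&C\\ *&B_2&0\\ C^T&0&0\end{pmatrix}.
\]
Here $A_1\succ0$ has size $\delta$, the last block has size $j$, and the eigenvalues of $B_2$ are the nonzero eigenvalues of $v$ for $r_x$. Put $S=C^TA_1^{-1}C$. As $t\to\infty$, the Schur complement of the first block in $tA+B+(y/t)I$ is
\[
\begin{pmatrix}B_2+O(t^{-1})&O(t^{-1})\\O(t^{-1})&t^{-1}(yI-S)+O(t^{-2})\end{pmatrix}.
\]
Consequently
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}t^{j-\delta}\,r\big(tx+v+(y/t)e\big)=r(e)\det(A_1)\det(B_2)\det(yI-S).
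\end{equation}
The left side equals $\sum_bc_{\delta-j+b,b}(v)y^b$. Comparing the coefficients of $y^j$ and $y^{j-1}$ gives $q(v)=\tr S$.

It follows that $0\le q(v)\le\|A_1^{-1}\|\tr(B^2)$. The first factor depends only on $x$, and the second is the sum of the squared eigenvalues of $v$ for $r$. So $q$ is locally bounded. On each line in $W$ with direction $w$, the denominator $g$ has only real roots, so it divides the numerator on that line. The leading coefficient of $g$ in the direction $w$ is constant, and division with remainder shows that $q$ is a polynomial. It is nonnegative and homogeneous of degree two.

Suppose in addition that $v\in K(r_x)$, so that $B_2\succ0$. Then the $j$ smallest eigenvalues of $tA+B$ tend to zero and the others stay away from zero. Comparing roots in \eqref{eq:limit} gives
\begin{equation}\label{eq:qeig}
q(v)=-\lim_{t\to\infty}t\sum_{i\le j}\lambda_i(tx+v),
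\end{equation}
with eigenvalues taken for $r$. Let $v'\in T\cap W$ and $s\ge0$. By \eqref{eq:mono}, the point $w+sv'\in K(r_x)$ has multiplicity at most $j$ for $r_x$, so \eqref{eq:qeig} applies to it. Then \eqref{eq:mono} for $r$ yields $q(w+sv')\le q(w)$. As $s$ is arbitrary, $q(v')=0$.

Finally, let $q=0$ and $v\in\Omega$. Then $C=0$, so $tA+B\succeq0$ for large $t$. Both $x$ and $tx+v$ lie in $T\cap W$. Hence the span of $T\cap W$ contains $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
We have $K(p)\subset T$ by Lemma~\ref{lem:loc}. For type (b), the first claim is thus Lemma~\ref{lem:typeb}. For type (a) and $v\in T\cap W$, the numbers $\mu_i(v)$ are nonnegative and sum to zero, so $q(v)=0$.

Suppose that $K(p)\cap W$ does not span $W$. Then $W$ misses $\tint K(p)$. By Lemma~\ref{lem:loc}, it also misses the interior of every cone obtained from a chain in $W$. Choose a longest chain in $W$ along which the degree decreases strictly and for which $T\cap W$ does not span $W$. Its length is at most $d$.

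If some $x\in T\cap W$ lies outside the lineality space of $T$, then $\deg r_x<\deg r$. By maximality, $K(r_x)$ contains a basis of $W$. The sum of this basis is not an interior point, so we have a step of type (b). Lemma~\ref{lem:typeb} shows that $q\ne0$.

Otherwise $T\cap W$ is a subspace of the lineality space. Let $W'$ be a complement of it in $W$. The closed convex set $T\cap(e+W')$ has no recession direction, so it is compact. A maximizer $z$ of $r$ on this set satisfies $r(z)\ge r(e)>0$. It is therefore interior to $T$, and it gives a step of type (a). Here $q=0$ would imply $W\subset T$, which is excluded.
\end{proof}

\begin{Exm}
The following subspace of symmetric matrices appears in \cite[Section~4.2]{NS}:
\[
W=\left\{\begin{pmatrix}a&0&-b\\0&b&0\\-b&0&0\end{pmatrix}\colon a,b\in\R\right\}.
\]
Take $p=\det$, the empty chain and $x=\diag(1,0,0)$. The tangent cone at $x$ meets $W$ in the half-plane $b\ge0$. We obtain a step of type (b) with $\delta=j=1$, $c_{1,1}=b$ and $c_{0,0}=-b^3$. So $q=b^2$, and its kernel is the span of the positive semidefinite matrices in $W$.
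\end{Exm}

Following \cite{NS}, we homogenize a program by passing to the form $\hat p=x_0\,p$ on $\R\times V$, the direction $(1,e)$ and the span $W_0$ of $\{1\}\times L$. The cone of $\hat p$ is $\R_+\times K(p)$. The program is infeasible exactly when $x_0$ vanishes on $K(\hat p)\cap W_0$.

\begin{Cor}\label{cor:farkas}
$K(p)\cap L=\emptyset$ if and only if there are subspaces $W_0\supset\cdots\supset W_l$, with $l\le1+\dim L$, such that $W_{i+1}$ is the kernel of the form $q$ of a reduction step for $\hat p$ and $W_i$, and $x_0$ vanishes on $W_l$. These conditions can be checked with polynomially many operations, given polynomially many values of the localizations along the chains.
\end{Cor}

\begin{proof}
By Theorem~\ref{thm:step}, each $W_i$ contains $K(\hat p)\cap W_0$, and we can lower the dimension until $W_i$ is the span of this set. This proves the equivalence.

Memberships, multiplicities and the data of type (a) are obtained by interpolation on lines. For type (b), $O(d^2)$ values of $r$ give all $c_{a,b}(v)$ for one vector $v$. The Gram matrix of $q$ is determined by its values at the points $w$, $w+w_i$ and $w+w_i+w_{i'}$. These points lie in $\Omega$, where the denominator is nonzero.
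\end{proof}

The values can be supplied by circuits that form part of the certificate. Let $s^*(p)$ be the largest circuit complexity of an iterated localization of $p$.

\begin{Thm}\label{thm:verifier}
There is a polynomial-time verifier that accepts no certificate for a feasible hyperbolic program. For every infeasible program, it accepts a certificate of size polynomial in $n$, $d$ and $s^*(p)$.
\end{Thm}

\begin{proof}
Add a circuit for each localization $\hat p_i$ to the data of Corollary~\ref{cor:farkas}. Localization is multiplicative, so $\hat p_i$ is an iterated localization of $p$ times $x_0$ or a constant. It thus has a circuit of size $s^*(p)+O(1)$.

Suppose that the circuit for $\hat p_{i-1}$ has been verified. The verifier uses it to test $x_i\in K(\hat p_{i-1})$ and to find $\alpha_i$. Interpolation with $d+2$ copies of it gives a circuit for the coefficient of $t^{\alpha_i}$ in $\hat p_{i-1}(tx_i+z)$. This is compared with the proposed circuit for $\hat p_i$. The comparison is possible because identity of two circuits with real constants is decidable in deterministic polynomial time in our model; see the Witness Theorem \cite[Chapter~7]{BCSS} and \cite{Ko}. The verifier then evaluates the circuits and checks Corollary~\ref{cor:farkas}.
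\end{proof}

\begin{Cor}\label{cor:factors}
Suppose that $p$ divides $\det A(x)$, where $A$ is a linear symmetric pencil of size $m$ with $A(e)\succ0$. Then every infeasible program over $K(p)$ has a certificate of size polynomial in $n$ and $m$.
\end{Cor}

\begin{proof}
For any real $x$, the leading coefficient of $\det A(tx+z)$ in $t$ is a nonzero constant times the determinant of the compression of $A(z)$ to $\ker A(x)$. This compression is again definite at $e$, and $p_x$ divides its determinant. By induction, every iterated localization divides a nonzero determinant of size at most $m$. By Kaltofen's theorem \cite{Ka}, the circuit complexity of a factor of a real polynomial is polynomial in the complexity and the degree of that polynomial. Now apply Theorem~\ref{thm:verifier}.
\end{proof}

The verifier does not need to know $A$, and $K(p)$ may be larger than the spectrahedral cone of $A$.

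\subsection{Rationality}
For rational data, a standard device is to bound the variables in terms of the bit size; see \cite{Me} for related results on semidefinite programs. We record what it gives here, in order to delimit the main theorem. Let $p$ be given by a rational circuit, let $e$ and $L=\{b+A\xi\}$ be rational, and let $S$ be the total bit size.

\begin{Prop}\label{prop:rational}
There is an absolute constant $C$ such that, with $R=2^{2^{S^C}}$, the program is infeasible if and only if some rational $z\in\tint K(p)$ satisfies
\[
\langle\nabla p(z),b\rangle+R\,\|A^T\nabla p(z)\|_1<0.
\]
\end{Prop}

\begin{proof}
The feasible $\xi$ are described by $d$ inequalities of degree at most $d$, whose coefficients have bit size $2^{S^{O(1)}}$. By the radius bounds of \cite{BR}, a feasible program has a solution in $P=\{b+A\xi\colon\|\xi\|_\infty\le R\}$ if $C$ is large enough. The displayed inequality says that $\nabla p(z)$ is negative on $P$. By \eqref{eq:mu}, it is nonnegative on $K(p)$. This proves one direction.

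Conversely, if $P$ misses $K(p)$, choose a linear form that is nonnegative on $K(p)$ and negative on $P$. Add a small positive multiple of $\sum_i\lambda_i$, and call the result $\ell$. Modulo the lineality space, $\ell-\log p$ has compact sublevel sets in $\tint K(p)$. At a minimizer $z$ we get $\nabla p(z)=p(z)\ell$. The conditions on $z$ are open, so it can be made rational.
\end{proof}

The cost of checking this certificate depends on $S$. Ramana's theorem has no such dependence, and the next section shows what it takes to remove it.

\section{Hyperbolic programs from leading coefficients}\label{sec:converse}

\subsection{A perturbation of a product of quadrics}
Fix an instance $(f,\alpha,D)$ of the leading coefficient problem, and let $c$ be the coefficient of $t^\alpha$. Let $M\ge1$ bound the sum of the absolute values of the coefficients of $f$. We can compute such a bound by evaluating the circuit at $(1,\ldots,1)$, with constants replaced by their absolute values and subtractions by additions. Put
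\[
m=kD,\quad N=2mD,\quad d=3mD,\quad \zeta=N-\mathrm i,\quad \varepsilon=\pm\frac1{4M(N^2+1)}.
\]
We use the variables $x_0,u,\tau_1,\ldots,\tau_m$, set $\tau_{m+1}=0$, and identify $t_i$ with $\tau_{iD}$. Define
\[
Q=\bar\zeta^{\,N}\prod_{j=1}^m(u+\zeta x_0)^D\big(\tau_j(u+\zeta x_0)-\tau_{j+1}^2-x_0^2\big)^D.
\]
The polynomial $(\tau_1\cdots\tau_m)^Df(t)/t^\alpha$ has degree less than $d$. Let $h$ be its homogenization to degree $d$ by $x_0$, and put
\[
p=\im Q+\varepsilon h.
\]
A circuit for $p$ can be written down in polynomial time, using the homogeneous components of $f$. Let $e$ be the point with $x_0=0$, $u=2$ and $\tau_1=\cdots=\tau_m=1$.

\begin{Thm}\label{thm:gadget}
The form $p$ is hyperbolic with respect to $e$. Moreover:
\begin{enumerate}
\item If $\varepsilon c>0$, then $K(p)$ has an interior point with $x_0=1$ and $u=0$.
\item If $\varepsilon c\le0$, then $K(p)$ has no point with $x_0=1$ and $u\le0$.
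\item If $c=0$, then $u\ge0$ on $K(p)$.
\end{enumerate}
\end{Thm}

We prepare the proof with two lemmas. The first is the only place where the lexicographic order is used. For real $\tau_1,\ldots,\tau_m\ne0$, write
\[
\sigma_j=\frac{1+\tau_{j+1}^2}{\tau_j},\qquad \sigma=\min\big(1,\max_j|\sigma_j|\big).
\]

\begin{Lem}\label{lem:dom}
If $a\in\{-D,\ldots,D\}^k$ has a negative first nonzero entry, then
\[
|t^a|\le\sigma\prod_j\max(1,|\sigma_j|)^D.
\]
\end{Lem}

\begin{proof}
Write $t^a=\tau^b$, and let $j_0$ be the first index with $b_{j_0}\ne0$. Put $n_j=0$ for $j<j_0$, and
\[
n_j=\min(D,\,2n_{j-1}-b_j)\qquad\text{for }j\ge j_0.
\]
Then $n_{j_0}=-b_{j_0}\ge1$. Up to $D-1$ zero entries follow $b_{j_0}$ before the next possibly nonzero one. Along them $n_j$ doubles until it reaches $D$. Since $2^{D-1}\ge D$, this happens before that next entry, and $n_j=D$ from then on.

In all cases $0\le n_j+b_j\le2n_{j-1}$. Hence $|\tau_j|^{n_j+b_j}\le(1+\tau_j^2)^{n_{j-1}}$, and multiplying over $j$ gives $|\tau^b|\le\prod_j|\sigma_j|^{n_j}$. The claim follows from $n_j\le D$ and $n_{j_0}\ge1$.
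\end{proof}

For $x_0=1$ we have $|Q|=|\tau_1\cdots\tau_m|^DG$, where
\[
G=|\zeta|^N\prod_j|u+\zeta|^D\,|u-\sigma_j+\zeta|^D.
\]
For real $a,b$, the number $|a-\mathrm i||b-\mathrm i|=|ab+1+\mathrm i(a-b)|$ is at least $\max(1,|a-b|)$. Thus $G\ge\prod_j\max(1,|\sigma_j|)^D$. Applying Lemma~\ref{lem:dom} to the nonconstant terms of $f/t^\alpha$, we find
\begin{equation}\label{eq:dom}
\left|\frac{h}{(\tau_1\cdots\tau_m)^DG}-\frac cG\right|\le M\sigma
\qquad\text{and}\qquad |\varepsilon h|\le\tfrac12|Q|.
\end{equation}
By continuity, the second inequality holds at every real point with $x_0=1$.

Where all $\tau_j$ are positive, define
\[
\Theta=D\sum_j\big(\arg(u+\zeta)+\arg(u-\sigma_j+\zeta)-2\arg\zeta\big),
\]
with all arguments in $(-\pi,0)$. This is an argument of $Q$ at $x_0=1$.

\begin{Lem}\label{lem:hyp}
The form $p$ is hyperbolic with respect to $e$. A point with $x_0=1$ lies in $K(p)$ if and only if all $\tau_j>0$, $\Theta>-\pi/2$ and $p\ge0$. It is interior if in addition $p>0$.
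\end{Lem}

\begin{proof}
Let $\theta=N\arctan(1/N)\in(0,1)$, which is the argument of $\bar\zeta^{\,N}$. The other factors of $Q$ are positive at $e$, and $h(e)=0$. So $p(e)>0$.

Fix a real point $x$ with $x_0=1$, and restrict to the line $x+se$. We claim that all $d$ roots of $Q$ have $\im s>0$. This is clear for the linear factors. A quadratic factor is the determinant of
\[
\begin{pmatrix}u+\zeta&\tau_{j+1}+\mathrm i\\ \tau_{j+1}-\mathrm i&\tau_j\end{pmatrix}=H+sE-\mathrm i\diag(1,0),
\]
where $H$ is Hermitian and $E\succ0$. A kernel vector $v$ satisfies $(\im s)\,v^*Ev=|v_1|^2$. If $v_1=0$, then $s$ is real and $\tau_{j+1}+\mathrm i=0$, which is impossible. This proves the claim.

So for real $s$, each nonconstant factor has a continuous argument that increases strictly and tends to $0$ at $+\infty$. Let $\phi(s)$ be $\theta$ plus the sum of these arguments. It is an argument of $Q$ and increases from $\theta-d\pi$ to $\theta$. There are thus points $s_1>\cdots>s_d$ with $\phi(s_l)=\pi/2-l\pi$. By \eqref{eq:dom}, $p$ has the sign $(-1)^l$ at $s_l$, and it is positive near $+\infty$. Hence $p$ has $d$ real roots on the line, exactly one of which exceeds $s_1$. Real-rootedness extends to $x_0\ne0$ by homogeneity, and to $x_0=0$ by continuity.

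The position of the largest root shows that $x\in K(p)$ exactly when $\phi(0)>-\pi/2$ and $p(x)\ge0$. If $\tau_j\le0$ at $x$, then $\tau_j$ vanishes for some $s\ge0$. There the $j$-th quadratic factor is a negative real number, so $\phi(0)\le\theta-\pi<-\pi/2$. If all $\tau_j>0$, then $\phi$ and $\Theta$ are continuous arguments of $Q$ for $s\ge0$ with the same limit $\theta$. So $\phi(0)=\Theta(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gadget}]
Let $x_0=1$ and let all $\tau_j$ be positive. By \eqref{eq:dom},
\begin{equation}\label{eq:sign}
\left|\frac p{|Q|}-\sin\Theta-\frac{\varepsilon c}G\right|\le\frac{\sigma}{4(N^2+1)}.
\end{equation}
Choosing $\tau_m,\ldots,\tau_1$ large, in this order, makes $\sigma$ as small as we like.

(1) Take $u=0$ and let $\sigma\to0$. Then $\Theta\to0$ and $G\to|\zeta|^{2N}$. By \eqref{eq:sign}, $p$ is eventually positive, and Lemma~\ref{lem:hyp} applies.

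(2) Let $u\le0$. The function $y\mapsto\arg(y+\zeta)$ is increasing, with derivative at least $1/(N^2+1)$ on $[-1,0]$. Hence $\Theta\le-\sigma/(N^2+1)$. If $\Theta>-\pi/2$, then $\sin\Theta\le\Theta/2$, and \eqref{eq:sign} gives $p<0$.

(3) Fix $u>0$ and let $\sigma\to0$. Then $\Theta$ tends to a number in $(0,1)$, so $p$ is eventually positive. Thus $K(p)$ has points with $x_0=1$ and arbitrarily small $u>0$. If it also had a point with $u<0$, adding a suitable multiple of one of these would give a point with $x_0>0$ and $u<0$. This contradicts (2).
\end{proof}

\subsection{Membership in co-NP$_\R$}

\begin{Thm}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item The hyperbolic feasibility problem is in $\NP\cap\coNP$.
\item Deciding whether a linear form lies in the dual cone $K(p)^\vee$ is in $\NP$.
\item For hyperbolic programs in which $L$ is a hyperplane, some polynomial-time verifier accepts a certificate of polynomial size for each strongly infeasible program, and none for a strongly feasible program.
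\item The leading coefficient problem is in $\NP$.
\end{enumerate}
\end{Thm}

\begin{proof}
A nonzero linear form $\ell$ lies in $K(p)^\vee$ exactly when the hyperplane $\{\ell=-1\}$ misses $K(p)$. Every hyperplane that avoids the origin has this form. This gives (1)$\Rightarrow$(2)$\Rightarrow$(3).

(3)$\Rightarrow$(4). Given $(f,\alpha,D)$, construct the form $p$ of Theorem~\ref{thm:gadget} for both signs of $\varepsilon$, and take $L=\{u=-1\}$. If $c=0$, both programs are strongly infeasible by part (3) of that theorem. If $c\ne0$, part (1) shows that one of the two cones has an interior point with $u<0$. The corresponding program is strongly feasible. So a pair of certificates for the two programs is a certificate for $c=0$.

(4)$\Rightarrow$(1). Membership in $\NP$ holds because a feasible point can be checked. For infeasibility, take the data of Corollary~\ref{cor:farkas} together with the required values $\gamma=\hat p_i(z)$. Attach to each value a certificate for the instance
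\[
\hat p(t_1x_1+\cdots+t_ix_i+z)-\gamma\,t_1^{\alpha_1}\cdots t_i^{\alpha_i}
\]
of the leading coefficient problem. By \eqref{eq:lex} and (4), such certificates of polynomial size exist.

For soundness, we must use the verifier from (4) only where its promise holds. We process each chain in order. Values of $\hat p_0$ are computed from the input. Once the values of $\hat p_{i-1}$ are known to be correct, they establish $x_i\in K(\hat p_{i-1})$ and determine $\alpha_i$. Then \eqref{eq:lex} guarantees the promise at level $i$, so the accepted values of $\hat p_i$ are correct as well.
\end{proof}

By Ramana's theorem, a polynomial-time reduction from hyperbolic to semidefinite feasibility in this model would imply (1), and hence (4).

In \cite{NS} the cones form a fixed family and only $L$ varies. Leading coefficients arise in that setting too, even for cones defined over $\mathbb Z$.

\begin{Prop}\label{prop:family}
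Let $f\in\mathbb Z[t,a_1,\ldots,a_\nu]$ have degree at most $D$ and be given by an integer circuit. Suppose that, as a polynomial in $t$, it is bounded by $t^\alpha$, with $|\alpha|\le D$ and coefficient $c(a)$. Then there is a hyperbolic form $P$, with an integer circuit of polynomial size and degree, and there are affine spaces $L_a$, computable in polynomial time from $a\in[-1,1]^\nu$, such that
\[
K(P)\cap L_a=\emptyset\iff c(a)\le0.
\]
\end{Prop}

\begin{proof}
Add variables $a_l$ and $b_l$, equal to $1$ at $e$, and multiply $Q$ by
\[
\prod_l(a_l+\zeta x_0)^D(b_l+\zeta x_0)^D.
\]
Use $N=2(m+\nu)D$, $d=(3m+2\nu)D$, an integer $M$ and $\varepsilon>0$. Put $P=p/\varepsilon$.

We have $\max(1,|a_l|)\le(N+1)|a_l+\zeta|$, and the factor $|\zeta|^N$ of $G$ is at least $(N+1)^D$. Therefore \eqref{eq:dom} remains true. So does Lemma~\ref{lem:hyp}, once $\Theta$ includes the terms
\[
D\big(\arg(a_l+\zeta)+\arg(b_l+\zeta)-2\arg\zeta\big).
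\]
Let $L_a$ be defined by $x_0=1$, $u=0$, the given values $a_l$, and
\[
b_l=-\frac{(N^2+1)a_l}{N^2+1+2Na_l}.
\]
Then $(a_l+\zeta)(b_l+\zeta)\bar\zeta^2$ is real. Each new term of $\Theta$ is thus a multiple of $\pi$, and it is zero by continuity from $a_l=0$. The proofs of Theorem~\ref{thm:gadget}(1) and (2) now apply on $L_a$, where $G$ still has a finite limit as $\sigma\to0$.
\end{proof}

\subsection{The viewpoint via border complexity}
The class $\VP$ consists of the sequences of real polynomials whose number of variables, degree and circuit complexity grow polynomially. In the definition of $\overline{\VP}$, each polynomial only has to be a limit of polynomials with such bounds.

\begin{Cor}\label{cor:border}
If $\overline{\VP}=\VP$, then the hyperbolic feasibility problem is in $\NP\cap\coNP$.
\end{Cor}

\begin{proof}
Let $p$ have a circuit of size $s$, and put $S=s+n+d$. By \eqref{eq:lex}, each iterated localization is a limit of polynomials $z\mapsto t^{-\alpha}p(\sum t_ix_i+z)$ with fixed real $t$. These have circuits of size $O(S)$. If $s^*(p)$ were not bounded by a polynomial in $S$, a sequence of such localizations would lie in $\overline{\VP}\setminus\VP$. So the claim follows from Theorem~\ref{thm:verifier}.
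\end{proof}

\begin{Rem}
There is a partial converse. Assume the statements of Theorem~\ref{thm:main}, and let $c(a)$ be the leading coefficient in $t$ of a circuit $f(t,a)$ of degree at most $D$. Apply the verifier from (4) to $f(t,a)-yt^\alpha$, and express its computation by equations \cite[Chapter~5]{BCSS}. This exhibits the graph $\{y=c(a)\}$ as the projection of the real solutions of a quadratic system $F(a,y,w)=0$ of polynomial size.

Suppose that the Jacobian of $F$ with respect to $(y,w)$ is surjective at one solution. After fixing surplus unknowns, we get a square system in unknowns $\xi$ with invertible Jacobian $J$ at that solution. Each iteration of $\xi\mapsto\xi-J^{-1}F(a,\xi)$ gains one order of the power series solution. After $D$ iterations, truncation gives an exact circuit of polynomial size for $c$. We do not know how to remove this regularity assumption. Multiple roots are also the obstacle in Bürgisser's factor conjecture \cite{Bu}.
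\end{Rem}

\begin{thebibliography}{99}

\bibitem{ABG} M.~F. Atiyah, R.~Bott and L.~Gårding, Lacunas for hyperbolic differential operators with constant coefficients I, \emph{Acta Math.} 124 (1970).

\bibitem{BR} S.~Basu and M.-F. Roy, Bounding the radii of balls meeting every connected component of semi-algebraic sets, \emph{J. Symbolic Comput.} 45 (2010).

\bibitem{BCSS} L.~Blum, F.~Cucker, M.~Shub and S.~Smale, \emph{Complexity and Real Computation}, Springer, 1998.

\bibitem{BW} J.~M. Borwein and H.~Wolkowicz, Facial reduction for a cone-convex programming problem, \emph{J. Austral. Math. Soc.} 30 (1981).

\bibitem{Bu} P.~Bürgisser, The complexity of factors of multivariate polynomials, \emph{Found. Comput. Math.} 4 (2004).

\bibitem{BC} P.~Bürgisser and F.~Cucker, Exotic quantifiers, complexity classes, and complete problems, \emph{Found. Comput. Math.} 9 (2009).

\bibitem{CW} Q.~Cao and J.~Wang, Hyperbolic polynomial certificates: universality, cubic exactness, and a weak--strong separation, arXiv:2611.20456.

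\bibitem{Ga} L.~Gårding, An inequality for hyperbolic polynomials, \emph{J. Math. Mech.} 8 (1959).

\bibitem{GMQ} J.~A. Grochow, K.~D. Mulmuley and Y.~Qiao, Boundaries of VP and VNP, \emph{Proc. ICALP}, 2016.

\bibitem{Gu} O.~Güler, Hyperbolic polynomials and interior point methods for convex programming, \emph{Math. Oper. Res.} 22 (1997).

\bibitem{HV} J.~W. Helton and V.~Vinnikov, Linear matrix inequality representation of sets, \emph{Comm. Pure Appl. Math.} 60 (2007).

\bibitem{Hu} H.~Hu, An exact dual for second-order cone programming using only Lorentz-cone constraints, arXiv:2609.06757.

\bibitem{Ka} E.~Kaltofen, Factorization of polynomials given by straight-line programs, in \emph{Randomness and Computation}, JAI Press, 1989.

\bibitem{KT} M.~Karimi and L.~Tunçel, Efficient interior-point methods for hyperbolic programming via straight-line programs, arXiv:2602.23260.

\bibitem{Ko} P.~Koiran, Elimination of constants from machines over algebraically closed fields, \emph{J. Complexity} 13 (1997).

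\bibitem{LPR} A.~S. Lewis, P.~A. Parrilo and M.~V. Ramana, The Lax conjecture is true, \emph{Proc. Amer. Math. Soc.} 133 (2005).

\bibitem{LP} M.~Liu and G.~Pataki, Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming, \emph{Math. Program.} 167 (2018).

\bibitem{LRS} B.~F. Lourenço, V.~Roshchina and J.~Saunderson, Hyperbolicity cones are amenable, \emph{Math. Program.} 204 (2024).

\bibitem{Me} A.~Meiburg, $\exists\mathbb R\subseteq\mathsf{CH}$, arXiv:2610.10514.

\bibitem{NP} S.~Naldi and D.~Plaumann, Symbolic computation in hyperbolic programming, arXiv:1612.07340.

\bibitem{NS} S.~Naldi and R.~Sinn, Conic programming: infeasibility certificates and projective geometry, arXiv:1810.11792.

\bibitem{OAI} OpenAI, Hyperbolicity cones without semidefinite lifts, preprint, github.com/openai/math, 2026.

\bibitem{PT} G.~Pataki and A.~Touzov, How do exponential size solutions arise in semidefinite programming?, arXiv:2103.00041.

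\bibitem{RRSW} P.~Raghavendra, N.~Ryder, N.~Srivastava and B.~Weitz, Exponential lower bounds on spectrahedral representations of hyperbolicity cones, \emph{Proc. SODA}, 2019.

\bibitem{Ra} M.~V. Ramana, An exact duality theory for semidefinite programming and its complexity implications, \emph{Math. Program.} 77 (1997).

\bibitem{Sa} J.~Saunderson, Certifying polynomial nonnegativity via hyperbolic optimization, arXiv:1904.00491.

\end{thebibliography}
\end{document}
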